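# Implicit Normalization: Exact SGD for Ideally Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Normalization trains a network whose neurons are normalized by their exact population mean and variance. It processes one sample at a time and never learns these statistics. We prove that the networks it produces nevertheless form a stochastic gradient descent sequence for the ideally normalized network, with zero bias at every step and every learning rate. The result holds for feedforward networks of any depth, including ReLU networks. It requires bounded inputs with known activation bounds, trainable gains and shifts, and the usual positive constant added to the variance.

Each update reads a random number of samples. We show that no fixed limit on this number is compatible with exactness, and that no estimator of uniformly bounded variance is unbiased at prescribed gains and shifts. For scalar features, in the limit of small learning rates and many samples per update, the weight update attains the least variance per sample possible for an exact method.

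## 1 Introduction

Stochastic gradient descent (SGD) rests on one property: given the past, the expected update is a step along the true gradient. Normalization across samples breaks this property. An ideally normalized neuron depends on the mean and variance of its input over the whole data distribution. Those statistics depend on the statistics of every earlier layer, so the loss is a nest of expectations separated by nonlinearities.

Batch Normalization [2] substitutes batch statistics and therefore descends a different objective. Chiley et al. [1] identified the resulting gradient bias as its basic theoretical defect, and proposed Online Normalization to remove the bias without batches. Their analysis concerns limiting moments and accumulated orthogonality errors. It does not show that the expected update equals the ideal gradient. To our knowledge, no streaming method has been shown to have that property for a deep ReLU network.

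There is reason to expect that none does. We show that even for one ReLU neuron, the ideal gradient at given parameters has no unbiased estimator of uniformly bounded variance.

Implicit Normalization avoids this obstacle by never knowing its own parameters. A network with wrong statistics is *exactly* an ideally normalized network with different gains and shifts. We take those unknown values to be the true parameters, so that the forward pass has no error. The backward pass is then a triangular linear system, which can be solved without bias. It remains to change the weights while moving the unknown gains and shifts by the correct expected amount. This can be done one layer at a time.

Under the conditions listed in the abstract (Assumption 1), we prove three results.

- **Exactness (Theorem 1).** The iterates are an SGD sequence for the ideal objective. No smoothness, small learning rate or growing averaging window is required.
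- **Noise and cost (Theorem 2).** At small learning rates, the gradient noise is that of an average of $M$ independent samples, up to explicit error terms. The extra samples needed are linear in depth and polynomial in two local condition numbers.
- **Optimality (Theorem 3).** For scalar features, no exact method has an asymptotically smaller product of variance and sample count in any weight direction.

Convergence theorems for SGD then apply directly (Section 5). All proofs are in the appendices.

## 2 Related work

Ioffe and Szegedy [2] defined normalization through dataset statistics and approximated it with batches. Later approaches to the ideal operator can be grouped into tracking, debiasing and reparametrization methods.

*Tracking methods* maintain running statistics [1, 3, 4]. Lian and Liu [5] treated ideal normalization as compositional optimization and proved convergence for smooth layers. Multilevel compositional methods now reach the SGD rate for smooth levels [6, 7], most recently with batch-free momentum [8]. Ruszczyński [9] proved asymptotic convergence for nonsmooth levels. In all of these methods the update is biased, and the convergence proofs make the bias vanish.

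*Debiasing methods* use randomized multilevel Monte Carlo. They give unbiased gradients for two smooth levels [10], and for many levels with Hölder continuous Hessians [12]. For Lipschitz levels, the unbiased value estimator of [11] has guaranteed moments only below the second. These are the closest earlier results on exactness. They estimate at prescribed parameters, and Proposition 1 shows that this approach cannot extend to ReLU gradients with uniformly bounded variance.

*Reparametrization methods* use the familiar fact that statistics can be folded into an affine map [5]. They precondition an unnormalized network, or compensate its parameters when estimated statistics change [13, 14, 15]. We use the same identity to define the iterate itself.

Several of our tools are borrowed. The projection form of the gradient is from [1], and the exponential clock is Huber's [16]. Updating a mean by evaluating one sample before and after a step appears in [6], and using a fresh sample for each layer appears in [5]. Our correction stage is a one-step estimator in the sense of Le Cam. The lower bounds adapt the continuity argument for Bernoulli factories [17] and Wolfowitz's sequential information inequality [18].

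## 3 Principles of exact normalization

Samples $\xi$ are drawn independently from a distribution $P$. The symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to a fresh sample, with everything else held fixed. The symbol $\mathsf E$ averages over the randomness of an algorithm, and $\|X\|=(\mathsf E|X|^2)^{1/2}$.

The network has $n$ normalized neurons in $L$ layers. Layer $l$ receives $x_l=f_l(w,z_1,\dots,z_{l-1};\xi)$, so skip connections are allowed. Neuron $i$ outputs

$$z_i=\gamma_iy_i+\beta_i,\qquad y_i=\frac{x_i-\mu_i}{\sigma_i},\qquad \mu_i=\mathbb E x_i,\qquad \sigma_i^2=\operatorname{Var}x_i+\nu, \tag{1}$$

where $\nu>0$ is fixed. The trainable parameters are $\theta=(w,\beta,\gamma)$, and the ideal objective is $F(\theta)=\mathbb E\,\ell(w,z;\xi)$.

**Assumption 1.** On balls about the origin in $(w,z)$, the maps $f_l$ and $\ell$, their Lipschitz constants, and the Jacobians returned by automatic differentiation are bounded by a polynomial in the radius, uniformly in $\xi$. For each neuron the algorithm knows a bound

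$$Q_i\ \ge\ \nu+\tfrac12\big(x_i(\xi)-x_i(\tilde\xi)\big)^2\qquad\text{for all }\xi,\tilde\xi,$$

which is a polynomially bounded function of the weights and the upstream affine maps. All maps are measurable.

ReLU and residual networks with bounded inputs and a cross-entropy loss satisfy this assumption. Interval arithmetic supplies a valid $Q_i$. A loose bound increases the cost but does not affect exactness.

### 3.1 The ideal gradient is a triangular linear system

Following [1], a prime denotes a backpropagated derivative. Given two coefficients $(p_i,q_i)$ per neuron, define the backward pass on one sample by

$$z_l'=\partial_{z_l}\ell+\sum_{k>l}(\partial_{z_l}f_k)^{\top}x_k',\qquad w'=\partial_w\ell+\sum_k(\partial_wf_k)^{\top}x_k',$$

$$x_i'=\frac{\gamma_i}{\sigma_i}\,\varepsilon_i,\qquad \varepsilon_i=z_i'-p_i-q_ix_i. \tag{2}$$

Put $\varphi_i=(1,y_i)$ and $\lambda_i=(p_i+q_i\mu_i,\ q_i\sigma_i)$, so that $p_i+q_ix_i=\lambda_i\cdot\varphi_i$. Differentiating (1) gives $dy=(dx-\mathbb E\,dx-y\,\mathbb E[y\,dx])/\sigma$. Ideal backpropagation is therefore (2) with the coefficients $\lambda^*$ that annihilate the residuals

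$$r_i(\lambda)=\mathbb E[z_i'\varphi_i]-\lambda_i=\Big(\mathbb E\varepsilon_i,\ \frac{\operatorname{Cov}(\varepsilon_i,x_i)-\nu q_i}{\sigma_i}\Big). \tag{3}$$

The pair $\lambda_i^*=\mathbb E[z_i'\varphi_i]$ is also the derivative with respect to $(\beta_i,\gamma_i)$. The *ideal gradient* is thus

$$F'(\theta)=\big(\mathbb E\,w'(\lambda^*),\ \lambda^*\big).$$

It equals $\nabla F(\theta)$ when almost every sample avoids the kinks. On a finite dataset it is exactly the output of full-batch Batch Normalization.

The backward signals are affine in $\lambda$:

$$z'(\lambda)=z'(0)+B\lambda,\qquad w'(\lambda)=w'(0)+C\lambda,$$

where $B$ and $C$ depend on $\xi$. Running (2) with the *loss off*, meaning without the derivatives of $\ell$, returns $B\lambda$ and $C\lambda$.

Define $(A\lambda)_i=\mathbb E[(B\lambda)_i\varphi_i]$. This matrix is strictly block triangular, because $z_l'$ depends only on the coefficients of later layers. Let

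$$J=(I-A)^{-1},\qquad Hr=(\mathbb E[C]Jr,\ Jr).$$

Then $Jr(\lambda)=\lambda^*-\lambda$, and for every $\lambda$,

$$F'(\theta)=\big(\mathbb E\,w'(\lambda),\ \lambda\big)+Hr(\lambda). \tag{4}$$

### 3.2 Invariance to errors in the statistics

A *stored network* $u=(w,a,b)$ replaces (1) by $z_i=a_ix_i+b_i$. Let $\mu_i,\sigma_i$ be the population statistics of its own activations, and set

$$\gamma_i=a_i\sigma_i,\qquad \beta_i=a_i\mu_i+b_i. \tag{5}$$

By induction over layers, the stored network and the ideal network with parameters $(w,\beta,\gamma)$ have identical activations on every sample. The correspondence is a bijection. We call this $\theta$ the *implicit parameters* of $u$.

The algorithm cannot compute $\theta$. It can, however, run the ideal forward pass at $\theta$ without error. It can also run (2), since $\gamma_i/\sigma_i=a_i$.

Ordinary SGD on $(w,a,b)$ would simply train an unnormalized network. Our aim is different: the stored network must move so that its implicit parameters perform SGD on $F$.

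### 3.3 Limits on unbiased estimates

A *method* starts from a stored network and any fixed memory contents. It reads samples, may randomize, stops after $N<\infty$ samples almost surely, and returns a new stored network. It is *exact for $P$* if the implicit parameters satisfy

$$\mathsf E\,\theta^+=\theta-\eta F'(\theta).$$

**Proposition 1.** There is a network with one normalized ReLU neuron, and a family of distributions on three points, with the following properties.

1. At a certain prescribed $\theta$, every almost surely terminating estimator of $\partial F/\partial w$ whose second moment is bounded over the family has worst-case bias at least $1/9$. This holds even among the distributions for which $F$ is smooth near $\theta$.
2. From a certain stored network, no method with a deterministic bound on $N$ is exact for the whole family.

The first part is the reason for keeping the gains and shifts implicit. The second shows that an exact method must sometimes hold its weights fixed for arbitrarily many samples. In particular, neither Online Normalization nor Batch Normalization at any batch size is exact in this sense.

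### 3.4 Sampling the reciprocal of the variance

For an independent pair of samples, let

$$v_i=\nu+\tfrac12\big(x_i(\xi)-x_i(\tilde\xi)\big)^2 .$$

This variable has mean $\sigma_i^2$ and is at most $Q_i$. A *clock* repeatedly draws a pair, advances by an independent exponential time of rate $Q_i$, and stops with probability $v_i/Q_i$. A geometric sum of exponentials is exponential, so the final time $\tau_i$ has rate exactly $\sigma_i^2$. Hence

$$\mathsf E\,\tau_i=\sigma_i^{-2},\qquad \mathsf E\,\tau_i^2=2\sigma_i^{-4},\qquad \mathsf E\sqrt{\tau_i}=\frac{\sqrt\pi}{2\sigma_i}. \tag{6}$$

Now consider a second network, marked by $+$, evaluated on the same pairs. Using $(1-s)v_i+sv_i^+$ and the bound $\max(Q_i,Q_i^+)$ gives a clock $\tau_i^{(s)}$ of rate

$$V_s=(1-s)\sigma_i^2+s(\sigma_i^+)^2,\qquad 0\le s\le1 .$$

## 4 Implicit Normalization

The hyperparameters are integers $m\ge1$ and $M\ge2$. Each occurrence of $\operatorname{avg}[\cdot]$ is a mean of $m$ fresh independent draws. The neurons of one layer share a stream of samples, and a stage ends when all of them have finished.

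The backward pass is built from one procedure. A *sweep* takes inputs $(h_i^{(1)},h_i^{(x)})$ and visits the layers from last to first. In each layer it sets

$$q_i=\Big(h_i^{(x)}+\operatorname{avg}\big[\tfrac12(z_i'(\xi)-z_i'(\tilde\xi))(x_i(\xi)-x_i(\tilde\xi))\big]\Big)\operatorname{avg}[\tau_i], \tag{7a}$$

$$p_i=h_i^{(1)}+\operatorname{avg}[z_i'-q_ix_i]. \tag{7b}$$

Here $z_i'$ uses the coefficients that this sweep has already chosen for later layers.

One training step has five stages.

1. **Pilot.** Sweep with $h=0$ and the loss on, obtaining $(p^0,q^0)$.
2. **Main pass.** Run (2) with $(p^0,q^0)$ on $M$ fresh samples $\xi_1,\dots,\xi_M$. Let $g^0$ be the mean of $w'$, and $h_i^{(1)}$ the mean of $\varepsilon_i$. Let $h_i^{(x)}$ be the unbiased sample covariance of $\varepsilon_i$ and $x_i$, minus $\nu q_i^0$.
3. **Correction.** Sweep with this $h$ and the loss off, obtaining $(p^1,q^1)$. With these coefficients and the loss still off, let $g^1=\operatorname{avg}[w']$.
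4. **Update.** Set
$$w^+=w-\eta(g^0+g^1),\qquad \tilde a=a-\eta(q^0+q^1),\qquad \tilde b=b-\eta(p^0+p^1).$$
5. **Transport.** Visit the layers from first to last. Let $x_i$ be the activation in the old network $u$. Let $x_i^+$ be the activation under $w^+$ and the values $(a^+,b^+)$ already chosen upstream. Set

$$a_i^+=\tilde a_i\big(1-\operatorname{avg}[D_i]\big),\qquad D_i=\frac2\pi\,(v_i^+-v_i)\sqrt{\tau_i^{(s)}\tau_i^{(1)}}, \tag{8a}$$

$$b_i^+=\tilde b_i+\operatorname{avg}\big[\tilde a_ix_i-a_i^+x_i^+\big]. \tag{8b}$$

Each draw of $D_i$ uses its own uniform $s\in[0,1]$, its own pair for $v_i^+-v_i$, and two further independent clocks.

We write $\hat g=(g^0+g^1,\ \lambda^0+\lambda^1)$ for the gradient estimate in the coordinates of $\theta$.

**Formal properties.** The main result holds for every choice of hyperparameters.

**Theorem 1 (Exactness).** Let Assumption 1 hold. Fix any $P$, any $m\ge1$ and $M\ge2$, any initial stored network, and any learning rates $\eta_t>0$. The implicit parameters of the successive networks satisfy

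$$\theta_{t+1}=\theta_t-\eta_t\big(F'(\theta_t)+\omega_t\big),\qquad \mathsf E[\omega_t\mid\text{past}]=0 .$$

For $\eta_t\le1$ and $\theta_t$ in a bounded set, each conditional moment of $\omega_t$ is uniformly bounded. So is the conditional expected number of samples in a step.

To quantify the noise, fix a compact set $\Theta$ inside a bounded open set $\Omega$. Let

$$\kappa=\max_i\frac{\sup_\Omega Q_i}{\inf_\Omega\sigma_i^2}.$$

Let $K\ge1$ satisfy, for all $\theta\in\Theta$, $\bar\theta\in\Omega$ and $r$,

$$|Jr|^2+\mathbb E|BJr|^2+\mathbb E|CJr|^2\le K^2|r|^2, \tag{9a}$$

$$\sum_ia_i^2\operatorname{Var}\big(x_i(\bar\theta)-x_i(\theta)\big)\le K^2|\bar\theta-\theta|^2, \tag{9b}$$

with $a,B,C,J$ taken at $\theta$. Both constants are finite under Assumption 1. The constant $K$ bounds the end-to-end backward and forward gain of the ideal network. It can grow exponentially with depth when that network has exploding gradients [19].

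Finally, with stars denoting the signals at $\lambda^*$, let

$$G^2=\sum_i\operatorname{Var}z_i'^*,\qquad \psi=(w'^*,0)+H(\varepsilon_i^*\varphi_i)_i-\text{(its mean)}. \tag{10}$$

**Theorem 2 (Noise and cost).** Let Assumption 1 hold, and let $\theta\in\Theta$, $\eta\le1$, $M\ge m$ and $\rho:=24\kappa K^2/m\le1$. Then

$$\Big\|\hat g-F'(\theta)-\frac1M\sum_{j=1}^M\psi(\xi_j)\Big\|\le4\rho G, \tag{11}$$

$$\|\theta^+-\theta+\eta\hat g\|^2\le\frac\rho2\,\eta^2\|\hat g\|^2+O(\eta^3), \tag{12}$$

$$\mathsf EN\le M+34L\kappa(m+\log n)+O(\eta). \tag{13}$$

The constants in $O(\cdot)$ depend on the network and on $\Theta,\Omega,m,M$.

**Theorem 3 (Optimality).** Let Assumption 1 hold. Fix a stored network, a distribution $P$ and a direction $d$ in weight space, and put $X=\langle d,w-w^+\rangle/\eta$. Suppose that a method is exact for all distributions $(1+\zeta)P$ with $\mathbb E\zeta=0$ and $\sup|\zeta|$ small. Suppose also that under each of them $\mathsf EN\le\bar N$ and $X$ has variance at most $\bar V$. Then

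$$\bar N\bar V\ \ge\ \mathbb E\langle d,\psi\rangle^2 .$$

For Implicit Normalization with $m=\lceil M^{2/3}\rceil$, the product of $\mathsf EN$ and the variance of $X$ tends to this bound as $\eta\to0$ and then $M\to\infty$.

**Memory requirements.** Every average, covariance and clock can be accumulated in a stream. The algorithm stores the activations of one sample and a constant number of scalars per weight and per neuron, whatever $m$ and $M$ are. It needs no layer scaling, and the stored network is the inference network.

**Feature maps.** Theorems 1 and 2 also cover convolutional features. Include in each sample a uniformly random position for each feature. Read $x_i$ and $z_i'$ there, with backward signals scaled by the number of positions. Equations (3) to (5) and the triangular structure are unchanged, and so are the proofs. We do not claim optimality in this case.

## 5 Applications

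Theorem 1 lets existing SGD theory be used without any analysis of tracking errors. We give two examples.

For the first, let the dataset be finite and $\ell\ge0$. Let the network be composed of locally Lipschitz operations definable in an o-minimal structure, such as affine maps, ReLU and softmax, and let automatic differentiation use their Clarke derivatives. Write $\mathcal D(\theta)$ for the convex hull of all outputs that full-batch backpropagation can then produce.

**Corollary 1.** In this setting, let Assumption 1 hold, with $\eta_t\le1$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Keep $m$ and $M$ fixed. Almost surely on the event that the iterates are bounded, $F(\theta_t)$ converges and every limit point satisfies $0\in\mathcal D(\theta)$.

**Corollary 2.** Let Assumption 1 hold with $\ell\ge0$, and let $F'=\nabla F$ be $\Lambda$-Lipschitz on $\Omega$. Let $S>0$ satisfy $\mathbb E|\psi|^2\le S^2$ on $\Theta$. Start at $\theta_0\in\Theta$ with $F(\theta_0)>0$, and stop at the first exit time $t_\Theta$ from $\Theta$. For every $c>1$ there are $m,M$ such that, for all small $\delta$, some constant learning rate and horizon $T$ give

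$$\frac1T\,\mathsf E\sum_{t<T\wedge t_\Theta}|\nabla F(\theta_t)|^2\le\delta^2$$

with at most $2c\Lambda F(\theta_0)S^2\delta^{-4}$ samples in expectation.

Up to the factor $c$, this is the bound that the classical analysis [22] gives for SGD on a single expectation with gradient variance $S^2$. The quantities $L$, $K$ and $\kappa$ do not appear in it separately.

## 6 Conclusion

Ideal normalization is compatible with unbiased SGD in the memory needed for one sample, at any depth and with ReLU activations. Errors in the statistics need not become gradient bias. They can be turned into zero-mean noise on parameters that were being trained anyway.

The method has costs. It never knows its gains and shifts exactly, it holds the weights fixed for a random number of samples, and its overhead can be large when $K$ or $\kappa$ is large. We have not tested it experimentally. Recurrent networks that share statistics across time lack the triangular structure and are not covered.

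## Appendix A. Exactness

We condition on the past and analyze one step. Each stage ends at a stopping time, so the next stage receives independent samples. Neurons in one layer may have correlated errors. We never use independence between them.

**Claim 1.** The coefficients, gradient estimates and new parameters have finite moments of all orders. For $\theta$ in a bounded set and $\eta\le1$, every $L^k$ norm of $\hat g$ is bounded. The $L^k$ norms of $\theta^+-\theta$, $\tilde a-a$ and $\sup_\xi|x_i^+-x_i|$ are $O(\eta)$. These bounds are uniform in $\theta$ and $P$.

*Proof.* Since $\sigma_i^2\ge\nu$, induction over layers shows that $u$ and $\theta$ are polynomially bounded in terms of each other. The same induction shows that the activations are Lipschitz in either parametrization, with polynomially bounded constants.

Every clock is conditionally exponential with rate at least $\nu$. In (7), each new coefficient is bounded by a polynomial in the inputs, the earlier coefficients and the clocks. Hölder's inequality gives all moments in stages 1 to 3. The changes in stage 4 are therefore $O(\eta)$ in every $L^k$.

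Suppose that the changes to all stored parameters upstream of layer $l$ are $O(\eta)$ in every $L^k$. The Lipschitz bounds give the same for $\sup_\xi|x_i^+-x_i|$ in that layer. It follows for $v_i^+-v_i$, $D_i$, $a_i^+-\tilde a_i$ and $b_i^+-\tilde b_i$. By (5) it also holds for the changes in $\beta_i$ and $\gamma_i$. This completes the induction. For $\eta>1$ the same argument gives finite moments. ∎

**Claim 2.** For a sweep with input $h$, put $r_i=(h_i^{(1)},h_i^{(x)}/\sigma_i)$. Its output is

$$\lambda=\lambda^\circ+Je,\qquad \mathsf Ee=0,$$

where $\lambda^\circ=\lambda^*$ for the pilot and $\lambda^\circ=Jr$ with the loss off.

*Proof.* Condition on the coefficients of later layers, so that $z_i'$ is a fixed function of the sample. The two factors in (7a) are independent. By (6), the conditional mean of $q_i\sigma_i$ is $h_i^{(x)}/\sigma_i+\mathbb E[z_i'y_i]$. By (7b),

$$p_i+q_i\mu_i=h_i^{(1)}+\operatorname{avg}[z_i'-q_i\sigma_iy_i], \tag{14}$$

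which has conditional mean $h_i^{(1)}+\mathbb Ez_i'$. Thus

$$\lambda_i=r_i+\mathbb E[z_i'\varphi_i]+e_i,$$

with $e_i$ conditionally centered. With the loss off this reads $\lambda=r+A\lambda+e$. For the pilot it reads $\lambda-\lambda^*=A(\lambda-\lambda^*)+e$. Solving gives the claim. ∎

**Claim 3.** $\mathsf E\hat g=F'(\theta)$.

*Proof.* Let $\hat r_i=(h_i^{(1)},h_i^{(x)}/\sigma_i)$ come from the main pass. By Claim 2, the mean of $(g^1,\lambda^1)$ given stages 1 and 2 is $H\hat r$. Given the pilot, $g^0$ has mean $\mathbb Ew'(\lambda^0)$, and $\hat r$ has mean $r(\lambda^0)$ by (3). Now apply (4) with $\lambda=\lambda^0$. ∎

**Claim 4.** Given stages 1 to 4, the mean of $\theta^+$ is $\theta-\eta\hat g$.

*Proof.* For the weights this is the definition of the update. For neuron $i$, condition also on the transport of earlier layers. This fixes $x_i^+$, $\mu_i^+$ and $\sigma_i^+$, and later layers cannot change them. By independence and (6),

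$$\mathsf ED_i=\frac{(\sigma_i^+)^2-\sigma_i^2}{2\sigma_i^+}\int_0^1V_s^{-1/2}\,ds=\frac{\sigma_i^+-\sigma_i}{\sigma_i^+}.$$

Therefore

$$\mathsf E\gamma_i^+=\sigma_i^+\,\mathsf Ea_i^+=\tilde a_i\sigma_i=\gamma_i-\eta(q_i^0+q_i^1)\sigma_i .$$

Given $a_i^+$ as well, (8b) shows that $\beta_i^+=a_i^+\mu_i^++b_i^+$ has mean

$$\tilde b_i+\tilde a_i\mu_i=\beta_i-\eta\big(p_i^0+p_i^1+(q_i^0+q_i^1)\mu_i\big).$$

These are the two components of $(\beta_i,\gamma_i)-\eta(\lambda_i^0+\lambda_i^1)$. Neither depends on the transport of earlier layers, so that conditioning can be removed. ∎

**Claim 5.** Let

$$\kappa_i^+=\frac{\max(Q_i,Q_i^+)}{\min(\sigma_i^2,(\sigma_i^+)^2)},\qquad \kappa^+=\max_i\kappa_i^+ .$$

Then $\mathsf EN\le M+34L(m+\log n)\,\mathsf E\kappa^+$.

*Proof.* Condition on the start of a stage in one layer. Suppose that each pair stops a running clock with probability at least $1/k$. The number of pairs that one neuron needs for $j$ clocks is stochastically at most $j+k\Gamma$, where $\Gamma$ is a sum of $j$ standard exponentials.

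Since $\mathsf Ee^{\Gamma/2}=2^j$, the expected maximum over neurons is at most

$$j+2k\log(n2^j)\le3k(j+\log n).$$

One layer of a sweep thus uses at most $9k(m+\log n)$ samples on average, and one layer of transport at most $15k(m+\log n)$. In each case we may take $k\le\kappa^+$. Add the two sweeps, the transport, the $m$ samples for $g^1$ and the main pass. ∎

By Claim 1 and Assumption 1, $\kappa^+$ has locally bounded moments. Together, Claims 1 to 5 prove **Theorem 1**.

## Appendix B. Noise

We now assume the hypotheses of Theorem 2. The definition of $\kappa$ gives

$$\mathbb Ey_i^2\le1,\qquad \tfrac12\big(y_i(\xi)-y_i(\tilde\xi)\big)^2\le\kappa,\qquad |\varphi_i|^2\le3\kappa .$$

**Claim 6.** In Claim 2,

$$K^2\|e\|^2\le\rho\Big(|r|^2+\sum_i\operatorname{Var}z_i'(\lambda^\circ)\Big),$$

where $z'$ is computed with the loss on or off as in the sweep.

*Proof.* Condition on later layers and put $Z^2=\operatorname{Var}z_i'+|r_i|^2$. By (7a), $q_i\sigma_i=YW$ with independent factors:

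- $Y$ is the first factor of (7a) divided by $\sigma_i$. It has variance at most $\kappa Z^2/m$ and squared mean at most $2Z^2$.
- $W=\sigma_i^2\operatorname{avg}[\tau_i]$ has mean $1$ and variance $1/m$.

The variance of $YW$ is that of $Y$ plus $\mathsf EY^2/m$, which is at most $4\kappa Z^2/m$. Since $m\ge24\kappa$, its second moment is at most $3Z^2$.

By (14), the other component of $e_i$ has mean square at most $2(Z^2+3Z^2)/m$. So the conditional mean of $|e_i|^2$ is at most $12\kappa Z^2/m$.

Now sum over neurons and average. We have $z'(\lambda)=z'(\lambda^\circ)+BJe$, and the cross term in its variance is linear in $e$, so it has mean zero. By (9a),

$$\|e\|^2\le\frac{12\kappa}m\Big(|r|^2+\sum_i\operatorname{Var}z_i'(\lambda^\circ)+K^2\|e\|^2\Big).$$

The left side is finite by Claim 1, and $12\kappa K^2/m=\rho/2\le1/2$. Rearranging gives the claim. ∎

**Claim 7.** Inequality (11) holds.

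*Proof.* Let $e^0$ and $e^1$ be the errors of the two sweeps. Claim 6 and (9a) give

$$K^2\|e^0\|^2\le\rho G^2,\qquad \mathsf E\big[|e^1|^2\mid\text{stages 1, 2}\big]\le2\rho|\hat r|^2. \tag{15}$$

Also $r(\lambda^0)=-e^0$.

Write $\varepsilon=\varepsilon(\lambda^0)$. Then $\varepsilon_i-\varepsilon_i^*=(BJe^0)_i-(Je^0)_i\cdot\varphi_i$, so

$$\sum_i\operatorname{Var}(\varepsilon_i-\varepsilon_i^*)\le2K^2|e^0|^2. \tag{16}$$

Moreover,

$$\operatorname{Var}\varepsilon_i^*=\operatorname{Var}z_i'^*-(2-\mathbb Ey_i^2)\big(\mathbb E[z_i'^*y_i]\big)^2\le\operatorname{Var}z_i'^* .$$

Since $e^0$ is centered, it follows that $\mathsf E\sum_i\operatorname{Var}\varepsilon_i\le3G^2$.

Put $\chi_i=(\varepsilon_i-\mathbb E\varepsilon_i)\varphi_i$. Expanding the sample covariance gives

$$\hat r=-e^0+\frac1M\sum_j\big(\chi(\xi_j)-\mathbb E\chi\big)-R, \tag{17}$$

where

$$R_i=\Big(0,\ \frac1{M(M-1)}\sum_{j\ne k}\big(\varepsilon_i(\xi_j)-\mathbb E\varepsilon_i\big)y_i(\xi_k)\Big).$$

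Terms with different unordered pairs $\{j,k\}$ are orthogonal. Given the pilot, $R_i$ therefore has mean square at most $2\operatorname{Var}\varepsilon_i/(M(M-1))$. Hence $\|R\|\le\sqrt{12}\,G/M$.

Let $\psi^0$ be $(w'(\lambda^0),0)+H\chi$ minus its mean over $\xi$. Subtracting (4) from $\hat g$ gives

$$\hat g-F'-\frac1M\sum_j\psi(\xi_j)=\frac1M\sum_j(\psi^0-\psi)(\xi_j)-HR+\big[(g^1,\lambda^1)-H\hat r\big].$$

We bound the three terms using $M\ge m$, the identity $\kappa K^2/m=\rho/24$, and the fact that $H$ has operator norm at most $K$.

*First term.* By (9a) and (16),

$$\big(\mathbb E|\psi^0-\psi|^2\big)^{1/2}\le K|e^0|+\sqrt{6\kappa}\,K^2|e^0| .$$

Given the pilot, the summands are independent and centered. By (15), their average has norm at most

$$(1+\sqrt6)\sqrt{\kappa K^2/M}\,\sqrt\rho\,G\le0.8\rho G .$$

*Second term.* We have $\|HR\|\le\sqrt{12}\,KG/M\le0.2\rho G$.

*Third term.* It is the sum of $He^1$ and the sampling error of $g^1$, which are orthogonal. By (9a) and (15), its mean square given stages 1 and 2 is at most

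$$2\rho K^2|\hat r|^2+\frac{(1+2\rho)K^2|\hat r|^2}{m}\le\frac{17}8\,\rho K^2|\hat r|^2 .$$

From (17),

$$K\|\hat r\|\le\sqrt\rho\,G+3G\sqrt{\kappa K^2/M}+\sqrt{12}\,KG/M\le1.8\sqrt\rho\,G .$$

The third term thus has norm at most $2.7\rho G$. The three bounds sum to less than $4\rho G$. ∎

**Claim 8.** Inequalities (12) and (13) hold.

*Proof.* Condition as in Claim 4 and put $\Delta_i=x_i^+-x_i$. Factoring a difference of squares gives

$$|v_i^+-v_i|\le\sqrt{2\max(Q_i,Q_i^+)}\;\big|\Delta_i(\xi)-\Delta_i(\tilde\xi)\big| .$$

By (6),

$$(\sigma_i^+)^2\,\mathsf ED_i^2\le\frac{16}{\pi^2}\,\kappa_i^+\operatorname{Var}\Delta_i\le2\kappa_i^+\operatorname{Var}\Delta_i .$$

Let $U_i=\tilde a_i^2\operatorname{Var}\Delta_i$. The variance of $\gamma_i^+$ is at most $2\kappa_i^+U_i/m$. The quantity averaged in (8b) equals $-\tilde a_i\Delta_i+\tilde a_i\bar D_ix_i^+$, where $\bar D_i$ is the average in (8a). So the variance of $\beta_i^+$ is at most $(2+4\kappa_i^+)U_i/m$.

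For $e=\theta^+-\theta+\eta\hat g$, removing the conditioning gives

$$\|e\|^2\le\frac8m\,\mathsf E\sum_i\kappa_i^+\tilde a_i^2\operatorname{Var}\Delta_i .$$

By Claim 1, replacing $\tilde a_i$ with $a_i$ changes the right side by $O(\eta^3)$. The set $\Theta$ has positive distance from the complement of $\Omega$. By Markov's inequality, the event $\theta^+\notin\Omega$ has probability $O(\eta^k)$ for every $k$. By Cauchy–Schwarz it contributes $O(\eta^3)$.

On the complementary event, $\kappa_i^+\le\kappa$ and (9b) applies. Claim 4 gives $\|\theta^+-\theta\|^2=\eta^2\|\hat g\|^2+\|e\|^2$. Therefore

$$\|e\|^2\le\frac\rho3\big(\eta^2\|\hat g\|^2+\|e\|^2\big)+O(\eta^3),$$

which yields (12). The same splitting gives $\mathsf E\kappa^+\le\kappa+O(\eta)$, and Claim 5 yields (13). ∎

Claims 7 and 8 prove **Theorem 2**.

## Appendix C. Lower bounds

For Proposition 1, take $x=\xi+w\xi^2$ and $\ell=\max(z,0)$. For $|t|\le1/2$, let

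$$P_t(\pm1)=\tfrac13\pm\tfrac t2,\qquad P_t(0)=\tfrac13 .$$

Put $\sigma_0^2=\frac23+\nu$. At $w=0$ we have $\mu=t$, $\sigma^2=\sigma_0^2-t^2$ and $\operatorname{Cov}(\xi,\xi^2)=t/3$. Thus

$$\partial_wF=\frac\gamma\sigma\Big(\operatorname{Cov}(z',\xi^2)-\frac{t}{3\sigma^2}\operatorname{Cov}(z',\xi)\Big). \tag{18}$$

**Claim 9.** Part 1 of Proposition 1 holds at $(w,\beta,\gamma)=(0,0,\sigma_0)$.

*Proof.* Here $z'=1\{\xi>t\}$, and for $t\ne0$ no sample lies on the kink. By (18), $\partial_wF$ tends to $1/9$ as $t\downarrow0$ and to $-1/9$ as $t\uparrow0$.

For every $k$, the laws of the estimator under $P_t$ and $P_0$ differ in total variation by at most $k|t|/2+\Pr_0(N>k)$. This distance therefore tends to zero with $t$. Bounded second moments then make the estimator's mean continuous at $t=0$. Its limit differs by at least $1/9$ from one of $\pm1/9$. ∎

**Claim 10.** Part 2 of Proposition 1 holds at $(w,a,b)=(0,1,-\frac12)$.

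*Proof.* Now $z'=1\{\xi=1\}$ and $\gamma/\sigma=1$. Equation (18) becomes

$$\partial_wF=\frac13\Big(\frac13+\frac t2\Big)\frac{\sigma_0^2-t}{\sigma_0^2-t^2}.$$

Since $\sigma_0>2/3$, this rational function has a pole at $-\sigma_0$. It cannot agree with a polynomial on an interval. If $N$ is bounded, however, $\mathsf Ew^+$ is a finite sum over sample sequences and is a polynomial in $t$. ∎

For Theorem 3, let $\zeta=\langle d,\psi\rangle$, which is bounded and centered. We may assume $\mathbb E\zeta^2>0$. Redefine $P_t=(1+t\zeta)P$. Let $\Phi(t)$ be the component along $d$ of the ideal gradient of the fixed stored network under $P_t$.

**Claim 11.** $\Phi(t)-\Phi(0)=t\,\mathbb E\zeta^2+o(t)$.

*Proof.* Apply (4) under $P_t$, using the coefficients $(p^*,q^*)$ that are ideal under $P$. The functions $x_i$, $w'^*$ and $\varepsilon_i^*$ do not depend on $t$.

The residual (3) vanishes at $t=0$. Since $\mathbb E\varepsilon_i^*=0$, under $P_t$ it equals $t\,\mathbb E[\varepsilon_i^*\varphi_i\zeta]+O(t^2)$. The matrix $H$ is continuous in $t$. Hence

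$$\Phi(t)-\Phi(0)=t\,\mathbb E\big[\big\langle d,\ (w'^*,0)+H(\varepsilon_i^*\varphi_i)_i\big\rangle\,\zeta\big]+o(t).$$

By (10), the expectation is $\mathbb E\zeta^2$. ∎

**Claim 12.** $\bar N\bar V\ge\mathbb E\zeta^2$.

*Proof.* All expectations below are under $P$. Let

$$\Pi_k=\prod_{j\le k}\sqrt{1+t\zeta(\xi_j)},\qquad \alpha=\mathbb E\sqrt{1+t\zeta}=1-\frac{t^2}8\mathbb E\zeta^2+O(t^3).$$

The law of the method's transcript under $P_t$ has density $\Pi_N^2$ with respect to its law under $P$. The event $N\ge j$ is decided before $\xi_j$ is read, so

$$1-\mathsf E\Pi_{N\wedge k}=(1-\alpha)\sum_{j\le k}\mathsf E\big[\Pi_{j-1}1\{N\ge j\}\big]\le(1-\alpha)\bar N .$$

The inequality uses $\Pi_{j-1}\le(1+\Pi_{j-1}^2)/2$ and the bound on the expected sample count under both distributions.

The variables $\Pi_{N\wedge k}$ are bounded in $L^2$, so we may let $k\to\infty$. Since $\mathsf E\Pi_N^2=1$, we obtain $\|\Pi_N-1\|^2\le2(1-\alpha)\bar N$.

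Exactness and Cauchy–Schwarz now give

$$\begin{aligned}|\Phi(t)-\Phi(0)|&=\big|\mathsf E[(X-\Phi(0))(\Pi_N+1)(\Pi_N-1)]\big|\\&\le\Big(\sqrt{\bar V}+\sqrt{\bar V+O(t^2)}\Big)\sqrt{2(1-\alpha)\bar N}.\end{aligned}$$

Divide by $|t|$ and let $t\to0$. Claim 11 gives $\mathbb E\zeta^2\le\sqrt{\bar N\bar V\,\mathbb E\zeta^2}$. ∎

For attainment, take $m=\lceil M^{2/3}\rceil$, so that $\rho\sqrt M\to0$. By (11), $M$ times the variance of $X$ tends to $\mathbb E\zeta^2$. By (13) and $N\ge M$, the ratio $\mathsf EN/M$ tends to $1$ as $\eta\to0$ and then $M\to\infty$. With Claim 12, this proves **Theorem 3**.

## Appendix D. Convergence

*Proof of Corollary 1.* We use two published results.

Bolte and Pauwels [21, Sections 2 to 5] show that $\mathcal D$ is a definable conservative field for $F$. It is locally bounded and has a closed graph. Along any absolutely continuous curve, $\frac d{dt}F(\theta)=\langle v,\dot\theta\rangle$ for all $v\in\mathcal D(\theta)$ and almost every time. In addition, $F$ takes finitely many values on the set where $0\in\mathcal D$. It follows that $F$ never increases along solutions of $\dot\theta\in-\mathcal D(\theta)$, and strictly decreases from any noncritical point.

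Davis et al. [20, Theorem 3.2] treat such a convex-valued field with a potential bounded below. Consider a bounded sequence $\theta_{t+1}=\theta_t-\eta_t(v_t+\omega_t)$ with $v_t\in\mathcal D(\theta_t)$ and the stated step sizes. If $\sum\eta_t\omega_t$ converges, then $F(\theta_t)$ converges and all limit points are critical.

Here $F'(\theta_t)\in\mathcal D(\theta_t)$, so only the last condition remains. Stop the sum $\sum\eta_t\omega_t$ when $\theta_t$ first leaves a ball of integer radius. By Theorem 1, the stopped sum is a martingale bounded in $L^2$, so it converges almost surely. A union over radii completes the proof. ∎

*Proof of Corollary 2.* Take $G$ to be its supremum on $\Theta$, and put

$$V=(1+\rho/2)\big(S/\sqrt M+4\rho G\big)^2 .$$

By (11), (12) and Claims 3 and 4,

$$\|\theta^+-\theta\|^2\le\eta^2\big(2|\nabla F|^2+V\big)+O(\eta^3).$$

The quadratic upper bound for $F$ applies whenever the step is shorter than the distance from $\Theta$ to the complement of $\Omega$. Longer steps contribute $O(\eta^3)$, by Claim 1 and the polynomial growth of $F$. Theorem 1 then gives

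$$\mathsf EF(\theta^+)\le F(\theta)-\eta(1-\Lambda\eta)|\nabla F(\theta)|^2+\tfrac12\Lambda V\eta^2+O(\eta^3).$$

Sum up to $T\wedge t_\Theta$ and take $\eta=\delta^2/(\Lambda V)$. The required bound holds with $T=(2+o(1))\Lambda F(\theta_0)V\delta^{-4}$.

By (13), each step uses at most $\bar N=M+34L\kappa(m+\log n)+O(\eta)$ samples on average. With $m=\lceil M^{2/3}\rceil$, the product $V\bar N$ tends to $S^2$ as $\eta\to0$ and then $M\to\infty$. Choosing $M$ large in terms of $c$ gives the stated count for all small $\delta$. ∎
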